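# High-dimensional structure estimation in Ising models up to the Kesten–Stigum threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anandkumar, Tan, Huang and Willsky recover an Ising model on a locally separated graph from $O(J_{\min}^{-2}\log p)$ samples, under a uniqueness condition on the edge potentials. On an Erdős–Rényi graph of average degree $c$, their condition is $c\tanh J_{\max}<1$. We show that in zero field, for all but a vanishing fraction of the sign patterns of the potentials, it can be replaced by $c\tanh^2J_{\max}<1$. Analogous results hold for large-girth, random regular and small-world graphs. The best sample complexity drops from $c^2\log p$ to $c\log p$, which is optimal. The new threshold is sharp: above it, for fixed $c$ and potentials $\pm J$, no estimator is consistent with $O(\log p)$ samples.

*Key words:* Ising models, graphical model selection, local separation, spin glasses.

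## 1. Introduction

A graphical model describes a high-dimensional distribution through a graph of conditional dependencies. Structure estimation is the task of recovering this graph from independent samples, ideally from a number $n$ that is logarithmic in the number $p$ of variables. For Ising models the task is well understood when the total interaction at each node is bounded. Much less is known when it grows with $p$.

Anandkumar et al. [3] treat growing degrees by combining two assumptions. The short paths between two nodes can be blocked by a few nodes, and the potentials are so weak that long paths are negligible under every boundary condition. At average degree $c$, the second assumption limits the potentials to order $1/c$. Their sample bound is therefore at least of order $c^2\log p$, while their lower bound is of order $c\log p$.

The second assumption guards against all long paths acting in the same direction. When the potentials have mixed signs, these paths typically cancel. In this paper we prove that the cancellation occurs for all node pairs simultaneously, and we determine how far it extends the range of efficient estimation.

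### 1.1. Summary of results

We fix the graph and the absolute values of the potentials, and draw the signs uniformly at random. There are three contributions.

First, we prove consistency with $O(J_{\min}^{-2}\log p)$ samples under an $\ell_2$ condition on path weights, in place of the $\ell_1$ condition behind uniqueness (Theorem 1). For Erdős–Rényi graphs this permits $c\tanh^2J_{\max}<1$ and closes the gap between the bounds of [3]. A nonasymptotic version allows arbitrary node potentials (Theorem 2).

Second, we prove a correlation bound that holds on every finite graph and has an exponential tail in the random signs (Theorem 3). This is the main technical step.

Third, we show that logarithmic sample complexity is impossible on Erdős–Rényi graphs when $c\tanh^2J>1$ (Theorem 4).

### 1.2. Related work

The closest works are [3] and Wu, Srikant and Ni [22], both of which assume $c\tanh J_{\max}<1$ on Erdős–Rényi graphs. The latter removes the genericity assumption of [3] by a min–max test. Our algorithm is that test, preceded by a screening step in the spirit of [6, 22]. The novelty lies in its analysis.

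Bresler [5] dispensed with correlation decay for bounded degrees. Later methods [16, 20, 23] handle arbitrary graphs, with sample bounds exponential in the width $\max_i(|h_i|+\sum_j|J_{ij}|)$. Gaitonde and Mossel [13] and Chandrasekaran and Klivans [7] go beyond bounded width for random potentials. Section 3.5 compares these bounds with ours.

The Kesten–Stigum threshold is classical for spin glasses and reconstruction on trees [4, 8] and random graphs [9, 10, 14, 15]. Those results concern the root of a tree, typical nodes, or averages over nodes. Exact recovery requires control of every pair. Square-summability conditions for random potentials appear in [12], and rapid mixing for sufficiently small potentials of order $1/\sqrt c$ is proved in [17].

We borrow several ideas. Lemma 2 is the telescoping argument behind Weitz's self-avoiding walk tree [21]. Conditioning on a spin and expanding in its own couplings, as in Lemma 3, is used for the Sherrington–Kirkpatrick model in [1]. The first step of our converse is a standard combination of the interpolation bound [11, 19] with cavity increments [2].

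## 2. System model

### 2.1. Notation

Let $G=(V,E)$ have $p$ nodes and degrees at most $\Delta$, where $\Delta\ge1$. We write $\mathcal N(i)$ for the neighborhood of $i$ and $B_\gamma(i)$ for the set of nodes within distance $\gamma\geq 1$ of $i$. Paths are self-avoiding and may have length zero. The length of a path $\pi$ is $|\pi|$. A property holds for *almost every* (a.e.) graph of an ensemble if its probability tends to one.

### 2.2. Ising models

The Ising model on $G$ is
$$
P(x)\propto\exp\Big(\sum_{uv\in E}J_{uv}x_ux_v+\sum_{u\in V}h_ux_u\Big),\qquad x\in\{\pm1\}^V.
$$
On edges, $J_{uv}=s_{uv}|J_{uv}|$ with $s_{uv}=\pm1$ and $J_{\min}\le|J_{uv}|\le J_{\max}$. On nonedges, $J_{uv}=0$. We take $J_{\min}\le1$ and put $t=\tanh J_{\max}$. The symbols $P$ and $E$ refer to the spins for given signs, while $\mathbb P$ and $\mathbb E$ include all randomness.

For $U\subset V\setminus\{i,j\}$, define the *conditional log-odds ratio*
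$$
\theta_{ij;U}=\frac14\log\frac{P_{++}P_{--}}{P_{+-}P_{-+}},\qquad P_{ab}=P(X_i=a,\ X_j=b,\ X_U\equiv1).
$$
Its empirical version $\hat\theta_{ij;U}$ uses frequencies among $n$ independent samples, and is set to zero if a frequency vanishes.

### 2.3. Tractable graph families

**Definition 1 (Local separation).** For $i\ne j$, let $S(i,j)$ be the set of $u\in\mathcal N(i)\setminus\{j\}$ such that some path from $i$ to $j$ of length at most $\gamma$ begins with the edge $iu$. The graph is *$(\eta,\gamma)$-separated* if $|S(i,j)|\le\eta$ for all $i\ne j$.

This is somewhat stronger than the definition in [3], since the separator lies in $\mathcal N(i)$ and adjacent pairs are included.

**Definition 2 (Path norms).** Fix $\delta\in(0,1]$ and let $\tau=e^\delta t$. Let $w_{i,l}(u)$ be the sum of $\tau^{|\pi|}$ over the paths from $i$ to $u$ that lie in $B_\gamma(i)$ and have length at least $l$. Set
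$$
\Gamma_l=\max_i\Big(\sum_uw_{i,l}(u)^2\Big)^{1/2},\qquad
\varepsilon_0=\frac{27}{\delta}(1+\Delta J_{\max})\big(\Delta\Gamma_0^2\Gamma_\gamma\big)^{1/3}.
$$

These quantities do not increase when nodes or edges are deleted. On a $\Delta$-regular tree, $\Gamma_\gamma^2$ has order $((\Delta-1)\tau^2)^\gamma$, whereas the corresponding $\ell_1$ norm has order $((\Delta-1)\tau)^\gamma$.

## 3. Method and guarantees

### 3.1. Assumptions

**(B1)** *Random signs.* The signs $s_{uv}$ are independent and uniform. The graph, the values $|J_{uv}|$ and the node potentials are fixed independently of them, and $J_{\max}=O(1)$.

**(B2)** *Local separation.* The graph is $(\eta,\gamma)$-separated with $\eta=O(1)$.

**(B3)** *Square-summable decay.* For some $\delta\in(0,1]$, we have $\varepsilon_0\log p=o(J_{\min})$.

Assumption (B1) covers independent potentials from any symmetric law on $[-J_{\max},-J_{\min}]\cup[J_{\min},J_{\max}]$. The signs are drawn once, and all samples come from the resulting model. The absolute values need not be generic.

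### 3.2. Conditional log-odds thresholding

**Algorithm $\mathsf{CLOT}(\eta)$.** Let $\xi=J_{\min}/2$. All sets $S,T$ below avoid $i,j$ and have at most $\eta$ elements.

1. For each $i$, form $L_i=\{j\ne i:\max_T|\hat\theta_{ij;T}|>\xi\}$.
2. For each $i$ and $j\in L_i$, put $ij$ in $\widehat G$ if
$$
\min_{S\subset L_i}\ \max_{T\subset L_i}|\hat\theta_{ij;S\cup T}|>\xi .
$$

#### 3.2.1. Structural consistency

**Theorem 1 (Structural consistency).** *Assume (B1)–(B3) and $h=0$. There is a constant $C$, depending only on $\eta$ and the bound on $J_{\max}$, such that $\mathsf{CLOT}(\eta)$ satisfies*
$$
\mathbb P[\widehat G\ne G]=O(1/p)\qquad\text{whenever}\qquad n\ge CJ_{\min}^{-2}\log p.
$$
*If also $J_{\max}^2=o(J_{\min})$, the same holds for $\mathsf{CLOT}(0)$, which takes time $O(np^2)$.*

**Remarks.**

1. *Computational complexity.* If all balls $B_\gamma(i)$ have at most $\sqrt p$ nodes, then $\mathsf{CLOT}(\eta)$ takes time $O(np^{\eta+2})$ with probability $1-O(1/p)$. This is the order obtained in [3].
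2. *Exceptional signs.* The theorem allows a vanishing fraction of sign patterns to fail. In particular, it makes no claim for attractive models beyond uniqueness.

*Proof outline.* Conditioning on $S(i,j)$ and deleting the edge $ij$ puts $i$ and $j$ far apart. Theorem 3 then gives $\theta_{ij;U}\approx J_{ij}$ for all small $U\supset S(i,j)$ at once. It also shows that in zero field every configuration of a few spins has probability bounded below. Appendix B has the details.

#### 3.2.2. PAC guarantees

Let $P_{\min}$ be the least value of $P(X_A=x_A)$ over $|A|\le2\eta+2$, and put $\varepsilon=(2\eta+3)\varepsilon_0\log p$.

**Theorem 2 (PAC guarantee with arbitrary fields).** *Assume (B1) and (B2). If $P_0\in(0,1)$ satisfies $e^{4J_{\max}}\varepsilon\le2P_0^2J_{\min}$, and*
$$
n\ge\frac{192(2\eta+3)\log p}{P_0J_{\min}^2},
$$
*then $\mathsf{CLOT}(\eta)$ satisfies $\mathbb P[\widehat G\ne G,\ P_{\min}\ge P_0]\le9/p$.*

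Both theorems rest on the following bound, proved in Appendix A. It needs no separation assumption.

**Theorem 3 (Decay of correlations).** *Consider any finite graph with fixed node potentials and independent uniform signs. Let $M$ be the conditional mean of $X_i$ given all spins at distance at least $\gamma$ from $i$. For every $y\ge1$,*
$$
\mathbb P\big[\operatorname{Var}_P(M)^{1/2}>y\varepsilon_0\big]\le e^{-y}.
$$
*Outside this event, $|\operatorname{Cov}_P(X_i,g)|\le y\varepsilon_0$ for every function $g$ of those spins with $|g|\le1$.*

### 3.3. Examples of tractable graph families

**Lemma 1 (Thresholds for graph families).** *Fix $\alpha\in(0,1)$, $c_0>1$ and an integer $d$, and let*
$$
\gamma=\left\lceil\frac{20\log(\Delta J_{\min}^{-1}\log p)}{\log(1/\alpha)}\right\rceil.
$$
*Assumptions (B2) and (B3) hold for the following graphs.*

1. *Graphs of maximum degree $\Delta\ge3$ in which each ball $B_\gamma(i)$ spans at most one cycle, if $(\Delta-1)t^2\le\alpha$. Here $\eta=2$, or $\eta=1$ if the girth exceeds $2\gamma+1$.*
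2. *A.e. random $\Delta$-regular graph with $\Delta\ge3$, if $(\Delta-1)t^2\le\alpha$ and $\log(\Delta/J_{\min})=o(\sqrt{\log p})$. Here $\eta=2$.*
3. *A.e. graph from $\mathcal G_{\rm ER}(p,c/p)$, if $ct^2\le\alpha$. Here $\eta=2$.*
4. *A.e. small-world graph, formed as the union of $\mathcal G_{\rm ER}(p,c/p)$ and a fixed graph of maximum degree $d$, if $(d+1)^2(c+d)t^2\le\alpha$. Here $\eta=d+3$.*

*In cases 3 and 4 we assume $c\ge c_0$ and $\log(c/J_{\min})=o(\sqrt{\log p})$, and take $\Delta$ to be a sufficiently large constant times $c\log p$. In cases 2–4, all balls $B_\gamma(i)$ have $p^{o(1)}$ nodes.*

The proof is in Appendix C. The growth conditions include the constant and polylogarithmic degrees considered in [3].

### 3.4. Explicit bounds on sample complexity

The sample bound is smallest when $J_{\min}$ has the order of the threshold. For random signs and zero field, Theorem 1 and Lemma 1 give the following.

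| Family | Threshold for $t$ in [3] | New threshold | Best $n$ in [3] | New best $n$ |
|---|---|---|---|---|
| Large girth, random regular | $1/\Delta$ | $1/\sqrt{\Delta-1}$ | $\Delta^2\log p$ | $\Delta\log p$ |
| Erdős–Rényi | $1/c$ | $1/\sqrt c$ | $c^2\log p$ | $c\log p$ |
| Small-world | $1/c$ | $1/((d+1)\sqrt{c+d})$ | $c^2\log p$ | $c\log p$ |

### 3.5. Comparison with previous results

Take $\mathcal G_{\rm ER}(p,c/p)$ with potentials $\pm\beta/\sqrt c$, where $\beta<1$ is fixed and $c\to\infty$. The results of [3, 22] do not apply. The width has order at least $\sqrt c$, and the bounds of [16, 20, 23] are exponential in it. The bound of [7] contains a factor $\exp(O(\beta^2+\beta\sqrt{\log p}))$. The bound stated in [13] under a covariance condition is $\widetilde O(pJ_{\min}^{-4})$.

For $c=\log^2p$, none of these is polylogarithmic in $p$, while Theorem 1 needs $O(\log^3p)$ samples. For fixed $c$ and potentials $\pm J$ with $1/c<\tanh J<1/\sqrt c$, the width-based bounds are $\exp(\Theta(\log p/\log\log p))$, while Theorem 1 needs $O(\log p)$.

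## 4. Necessary conditions for graph estimation

In the range of $c$ considered here, [3, Theorem 3] shows that every deterministic estimator of $G\sim\mathcal G_{\rm ER}(p,c/p)$ fails with probability tending to one if $n$ is below a small constant times $c\log p$. This counting bound does not depend on the potentials. Hence **the sample complexity for potentials $\pm\beta/\sqrt c$, with fixed $0<\beta<1$, is $\Theta(c\log p)$.**

The threshold on the potentials is also optimal.

**Theorem 4 (Necessity of the Kesten–Stigum condition).** *Fix $c$ and $J$ with $c\tanh^2J>1$. Let $G\sim\mathcal G_{\rm ER}(p,c/p)$ carry independent uniform potentials $\pm J$, and let $h=0$. If $n=O(\log p)$, then every estimator satisfies*
$$
\limsup_{p\to\infty}\mathbb P[\widehat G\ne G]>0.
$$

Thus, for fixed $c>1$ and $J>0$ off the critical curve, consistent estimation from $O(\log p)$ samples is possible exactly when $c\tanh^2J<1$. The proof, in Appendix D, finds two nodes that agree in every sample and so cannot be told apart.

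## 5. Conclusion

For typical signs, local tests remain consistent well beyond the uniqueness regime. On Erdős–Rényi graphs they attain both the optimal order of sample complexity and the optimal threshold. The critical case $c\tanh^2J=1$, biased signs, and the exact constant for small-world graphs are not settled here.

## Appendix A. Decay of correlations

### A.1. Two expansions for influences

Given a function $f$ of the spins with $|f|\le1$ and a real number $a$, consider the *tilted model* $\mu(x)\propto P(x)e^{af(x)}$. The *influence* of a node $v$ is
$$
I(v)=\tfrac12\big(\mu[f\mid X_v=1]-\mu[f\mid X_v=-1]\big).
$$
The two conditional means do not depend on $h_v$, and $\mu[f]$ is their average plus $I(v)\mu[X_v]$. Also $|\tanh(z+J)-\tanh(z-J)|\le2\tanh|J|$ for all $z$. Therefore
$$
\text{changing }h_v\text{ by at most }2J_{\max}\text{ changes }\mu[f]\text{ by at most }2t|I(v)|.\tag{1}
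$$

**Lemma 2 ($\ell_1$ expansion).** *Fix the signs, and suppose $f$ does not depend on the spins in a set $\Lambda\ni i$. Then*
$$
|I(i)|\le\sum_\pi t^{|\pi|}|I_\pi|.
$$
*The sum is over paths from $i$ whose last node $v_\pi$ is their only node outside $\Lambda$. Here $I_\pi$ is the influence of $v_\pi$ in a tilted model, with the same $f$ and $a$, on the graph with the other nodes of $\pi$ removed. Its node potentials are determined by $\pi$, $h$ and the potentials of the removed edges.*

*Proof.* Conditioning on $X_i=\pm1$ gives the tilted model on $G-i$ with $\pm J_{iu}$ added to each $h_u$. Pass from one model to the other by changing these fields one at a time, in a fixed order. By (1), $|I(i)|$ is at most $t$ times a sum of absolute influences of the neighbors of $i$, in models on $G-i$. Repeat for each neighbor in $\Lambda$. ∎

In the next lemma $f=f(s,x)$ may also depend on the signs. We say that $f$ has *oscillation* $\omega$ if, for every $v$, changing $x_v$ and any signs of edges at $v$ changes $f$ by at most $\omega(v)$. A positive probability mass function $\rho$ on the signs is *flat at $v$* if changing any signs at $v$ changes $\rho$ by a factor of at most $e^\delta$.

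**Lemma 3 ($\ell_2$ expansion).** *Let $\lambda\ge1$ and $|a|\le\lambda$, and let $h$ be fixed. Suppose $|f|\le1$, $f$ has oscillation $\omega$, and $\rho$ is flat at every node $v$ with $\lambda\omega(v)\le1$. Then for every $v$,*
$$
\mathbb E_\rho I(v)^2\le\frac{8\lambda^2}{\delta}\,\zeta(v)^2,\qquad
\zeta(v)^2:=\sum_u\ \sum_{\pi:v\to u}\tau^{2|\pi|}\omega(u)^2 .
$$

*Proof.* We use induction on the number of nodes, for all $h$, $f$ and $\rho$ simultaneously. If $\lambda\omega(v)>1$, the claim follows from $|I(v)|\le1$ and the path of length zero. Assume $\lambda\omega(v)\le1$.

Obtain $f^\circ$ from $f$ by setting $x_v$ and all signs at $v$ to $1$. This function still has oscillation $\omega$, and $|f-f^\circ|\le\omega(v)$. Let $I^\circ$ be the influence of $v$ when $f^\circ$ replaces $f$, both as the test function and in the tilt.

Along $f_r=f^\circ+r(f-f^\circ)$, $0\le r\le1$, each conditional mean has derivative equal to the conditional mean of $f-f^\circ$ plus $a$ times the conditional covariance of $f_r$ and $f-f^\circ$. Hence
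$$
|I(v)-I^\circ|\le(1+\lambda)\omega(v)\le2\lambda\omega(v).\tag{2}
$$

Write $s=(y,z)$, where $y$ lists the signs at $v$. Consider the model on $G-v$ with tilt $af^\circ$ and fields $h_u+y_u|J_{uv}|$. Let $F(y,z)$ be its mean of $f^\circ$, and let $I_{y,z}(u)$ be its influences. Reversing $X_v$ has the same effect on the remaining spins as reversing $y$, so
$$
I^\circ=\tfrac12\big(F(y,z)-F(-y,z)\big).
$$
Fix $z$ and expand $F$ in the Fourier basis of the uniform measure on $y$. Let $D_uF$ be half the difference of its values at $y_u=\pm1$. Parseval's identity and (1) give
$$
\mathbb E_y(I^\circ)^2=\sum_{|A|\text{ odd}}\hat F(A)^2\le\sum_A|A|\hat F(A)^2
=\sum_{u\in\mathcal N(v)}\mathbb E_y(D_uF)^2\le t^2\sum_{u\in\mathcal N(v)}\mathbb E_yI_{y,z}(u)^2.
$$

By flatness at $v$, the law $\rho(y\mid z)$ is at most $e^\delta$ times the uniform law. With $\rho'$ the marginal of $z$, we obtain
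$$
\mathbb E_\rho(I^\circ)^2\le e^\delta t^2\sum_{u\in\mathcal N(v)}\mathbb E_y\mathbb E_{\rho'}I_{y,z}(u)^2.\tag{3}
$$
Summing over $y$ shows that $\rho'$ inherits flatness on $G-v$. For each fixed $y$, the induction hypothesis therefore applies to the inner expectation.

Finally, (2) gives
$$
I(v)^2\le e^\delta(I^\circ)^2+\frac{4\lambda^2\omega(v)^2}{1-e^{-\delta}}\le e^\delta(I^\circ)^2+\frac{8\lambda^2}{\delta}\omega(v)^2.
$$
Insert (3) and use $e^{2\delta}t^2=\tau^2$. Every nontrivial path from $v$ is an edge $vu$ followed by a path in $G-v$, so the claim follows. For an isolated node $I^\circ=0$, which also starts the induction. ∎

### A.2. Proof of Theorem 3

If $\Gamma_\gamma=0$, then $M$ is constant. If $\Delta\Gamma_0^2\Gamma_\gamma>1/2$, then $\varepsilon_0>1$ and there is nothing to prove. Otherwise put
$$
\lambda=(\Delta\Gamma_0^2\Gamma_\gamma)^{-1/3}\ge1,\qquad \Lambda=B_{\gamma-1}(i),\qquad w=w_{i,0}.
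$$

*Step 1: the oscillation of $M$.* Let $A\supset V\setminus\Lambda$ and $u\in A$. We claim that flipping $x_u$ changes $E[X_i\mid X_A=x_A]$ by at most $2w(u)$. This is immediate if $i\in A$. Otherwise condition on $X_{A\setminus\{u\}}$ and apply Lemma 2 from $u$, with $f=x_i$, $a=0$, and paths stopped at $i$. All these paths lie in $B_\gamma(i)$, which proves the claim.

For an edge $uv$, take $A=(V\setminus\Lambda)\cup\{u,v\}$. The conditional mean given $X_A$ does not involve $s_{uv}$, and $M$ averages it over those of $x_u,x_v$ that belong to $\Lambda$. Thus flipping $s_{uv}$ changes $M$ by at most $2w(u)+2w(v)$. It follows that $M$ has oscillation
$$
\omega(v)=2w(v)+2\sum_{u\in\mathcal N(v)}\big(w(u)+w(v)\big),\qquad \|\omega\|_2\le6\Delta\Gamma_0.
$$

Let $\chi=\max_u\sum_{\pi\text{ from }u}\tau^{2|\pi|}$. Cutting long paths after $\gamma$ steps gives $\chi\le\Gamma_0^2+\Gamma_\gamma^2\chi$. Since $\Gamma_\gamma\le1/2$, we get $\chi\le2\Gamma_0^2$. Reversing paths now yields
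$$
\|\zeta\|_2\le\sqrt\chi\,\|\omega\|_2\le6\sqrt2\,\Delta\Gamma_0^2.\tag{4}
$$

*Step 2: a change of measure on the signs.* Define
$$
\Psi(s)=\log E e^{\lambda M}+\log Ee^{-\lambda M},\qquad m=\frac{\delta}{8\Delta J_{\max}+2},\qquad \rho(s)\propto e^{m\Psi(s)}.
$$
Changing signs at $v$ changes each $P(x)$ by a factor of at most $e^{4\Delta J_{\max}}$. If $\lambda\omega(v)\le1$, it changes $\lambda M$ by at most $1$, and hence $\Psi$ by at most $8\Delta J_{\max}+2$. So $\rho$ is flat at every such $v$.

*Step 3: the mean of $\Psi$ under $\rho$.* Consider the tilted model with $f=M$ and $|a|\le\lambda$. The tilt involves only spins outside $\Lambda$, so $M$ is still the conditional mean of $X_i$. Therefore
$$
\operatorname{Var}_a(M)=\operatorname{Cov}_a(X_i,M)=\operatorname{Var}_a(X_i)\,I(i)\le|I(i)|.
$$
Apply Lemma 2. Each resulting path $\pi$ lies in $B_\gamma(i)$ and has length at least $\gamma$.

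To bound $I_\pi$, condition on the signs of the removed edges. The node potentials of its model are then fixed, $M$ retains oscillation $\omega$, and the conditional law of the remaining signs retains flatness. Lemma 3 gives $\mathbb E_\rho|I_\pi|\le\lambda\sqrt{8/\delta}\,\zeta(v_\pi)$. By Cauchy–Schwarz and (4),
$$
\mathbb E_\rho\operatorname{Var}_a(M)\le\lambda\sqrt{8/\delta}\sum_vw_{i,\gamma}(v)\zeta(v)\le\frac{24}{\sqrt\delta}\,\lambda\Delta\Gamma_0^2\Gamma_\gamma=\frac{24}{\lambda^2\sqrt\delta}.
$$
Taylor's formula gives $\Psi=\int_{-\lambda}^\lambda(\lambda-|a|)\operatorname{Var}_a(M)\,da$. Hence $\mathbb E_\rho\Psi\le24/\sqrt\delta$.

*Step 4: the tail bound.* The relative entropy of $\rho$ with respect to uniform signs is $m\mathbb E_\rho\Psi-\log\mathbb Ee^{m\Psi}$, and it is nonnegative. Markov's inequality therefore gives
$$
\mathbb P\big[\Psi>24/\sqrt\delta+y/m\big]\le e^{-y}.
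$$
Let $M'$ be an independent copy of $M$ for the same signs. Since $x\mapsto\cosh\sqrt x$ is convex,
$$
e^\Psi=E\cosh\big(\lambda(M-M')\big)\ge\cosh\big(\lambda\sqrt{2\operatorname{Var}_PM}\big)\ge\tfrac12e^{\lambda\sqrt{\operatorname{Var}_PM}}.
$$
Outside the exceptional event,
$$
\sqrt{\operatorname{Var}_PM}\le\frac{\log2+24/\sqrt\delta+y/m}{\lambda}\le y\varepsilon_0.
$$
The last assertion of the theorem follows from $\operatorname{Cov}_P(X_i,g)=\operatorname{Cov}_P(M,g)$. ∎

## Appendix B. Analysis of the algorithm

Throughout, Theorem 3 is applied with $y=(2\eta+3)\log p$.

*Proof of Theorem 2.* Fix $i,j$ and $U\subset V\setminus\{i,j\}$ with $S(i,j)\subset U$ and $|U|\le2\eta$. Condition on $X_U\equiv1$ and delete the edge $ij$ if present. In the resulting model, $i$ and $j$ are at distance greater than $\gamma$. Its node potentials involve only the signs of edges meeting $U$, which are independent of the remaining signs.

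Let $q_{ab}$ be the law of $(X_i,X_j)$ in this model. There are at most $p^{2\eta+2}$ triples $(i,j,U)$. By Theorem 3, with probability at least $1-1/p$, all of them satisfy
$$
4|q_{++}q_{--}-q_{+-}q_{-+}|=|\operatorname{Cov}_q(X_i,X_j)|\le\varepsilon.
$$
If $P_{\min}\ge P_0$, then $q_{ab}\ge e^{-2J_{\max}}P_0$. Restoring the edge adds exactly $J_{ij}$ to the log-odds ratio. Using $|\log(A/B)|\le|A-B|/\min(A,B)$, we get
$$
|\theta_{ij;U}-J_{ij}|\le\frac{e^{4J_{\max}}\varepsilon}{16P_0^2}\le\frac{J_{\min}}8.\tag{5}
$$

The statistics with $|U|\le2\eta$ involve at most $4p^{2\eta+2}$ probabilities, each at least $P_0$. By the Chernoff bound, each frequency has relative error above $J_{\min}/8$ with probability at most $2\exp(-nP_0J_{\min}^2/192)$. So, except with probability $8/p$,
$$
|\hat\theta_{ij;U}-\theta_{ij;U}|\le J_{\min}/4\qquad\text{for all }i,j\text{ and }|U|\le2\eta.\tag{6}
$$

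By (5) and (6), whenever $U\supset S(i,j)$, we have $|\hat\theta_{ij;U}|>\xi$ exactly when $ij\in E$. Since $S(i,j)$ is empty for $j\notin B_\gamma(i)$, this gives $\mathcal N(i)\subset L_i\subset B_\gamma(i)$. In particular $S(i,j)\subset L_i$. A nonedge is rejected by the choice $S=S(i,j)$. An edge is accepted because $T=S(i,j)$ is available for every $S$. ∎

On the same event the running time is $O(np^{\eta+2}+np\max_i|B_\gamma(i)|^{2\eta+1})$, which proves Remark 1.

*Proof of Theorem 1.* Put $k=2\eta+2$ and fix a set $A$ of $k$ nodes. For each pair $i<j$ in $A$, delete $ij$ and the edges from $i$ to $S(i,j)$. At most $(\eta+1)\binom k2$ edges are deleted, and the nodes of $A$ are now at mutual distance greater than $\gamma$.

All spins have mean zero. By Theorem 3, every nonempty product of spins in $A$ therefore has mean at most $\varepsilon$ in absolute value in the new model. A union bound over $A$ and $i\in A$ makes this simultaneous, except with probability $1/p$.

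By Fourier inversion, each configuration on $A$ then has probability at least $2^{-k}-\varepsilon\ge2^{-k-1}$ for large $p$. Restoring an edge changes probabilities by a factor of at most $e^{2J_{\max}}$. Hence
$$
P_{\min}\ge P_0:=2^{-k-1}e^{-k^3J_{\max}}.
$$
By (B3), Theorem 2 applies with this $P_0$ and proves the first assertion.

For the second, fix $i,j$ and delete $ij$. Multiply the potentials from $i$ to $S(i,j)$ by $a_1$, and those from $j$ to $S(j,i)$ by $a_2$. Let $\Phi(a_1,a_2)$ be the resulting mean of $X_iX_j$. By Theorem 3, the values $\Phi(0,0)$, $\Phi(0,1)$ and $\Phi(1,0)$ are at most $\varepsilon$ in absolute value for all pairs, except with probability $3/p$.

The mixed derivative of $\Phi$ is the joint cumulant of $X_iX_j$ and two variables bounded by $\eta J_{\max}$. Its absolute value is at most $2\eta^2J_{\max}^2$. Thus
$$
|\Phi(1,1)|\le3\varepsilon+2\eta^2J_{\max}^2=o(J_{\min}).
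$$
In zero field, $\theta_{ij;\varnothing}=J_{ij}+\operatorname{atanh}\Phi(1,1)$. Together with (6), this shows that $\mathsf{CLOT}(0)$ is correct. ∎

## Appendix C. Proof of Lemma 1

In case 4, call the edges of the fixed graph *local* and the others *long*. In cases 1–3, call every edge long and set $d=0$. Put $b=\Delta-1$ in cases 1 and 2, and $b=c+d$ in cases 3 and 4. Constants $C$ depend only on $\alpha$, $c_0$ and $d$. In the random cases, the hypotheses give $b^\gamma=p^{o(1)}$. We first verify two properties.

**(a)** *At most $Cb^l\log p$ nodes lie at distance $l$ from any node.*

This is clear in cases 1 and 2. In the others, the number is stochastically dominated by generation $Z_l$ of a branching process with offspring $d+\operatorname{Bin}(p,c/p)$. The offspring log-moment generating function at $x\geq 0$ is at most $bxe^x$.

Let $x_*=\min\{1,(c_0-1)/4\}$, $x_0=x_*b^{-l}$ and $x_{j+1}=bx_je^{x_j}$. Since $\sum_{j<l}2x_*b^{j-l}\le1/2$, induction gives $x_j\le2x_*b^{j-l}$ for $j\le l$. Hence $\mathbb E\exp(x_*Z_l/b^l)\le e^{2x_*}$. A union bound over nodes and $l\le p$ proves (a), including the degree bound.

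**(b)** *After its local edges are contracted, each ball $B_\gamma(i)$ has at most one cycle.* Loops and parallel edges count as cycles.

This is assumed in case 1. If it fails, a breadth-first tree of some ball has two fundamental cycles whose sets of long edges are linearly independent over $\mathbb F_2$. Take their two non-tree edges and the tree paths from the endpoints to the root. The resulting connected subgraph has at most $4\gamma+2$ edges, one more edge than nodes, and no cycle of local edges.

If its local edges form a spanning forest with $k$ components, it has $k+1$ long edges. There are $(\gamma+1)^{O(1)}$ unlabeled shapes. For a shape with $e$ edges and a given choice of long edges, the expected number of copies is at most $p^kd^{\,e-k-1}(c/p)^{k+1}$. Summing gives a failure probability of at most
$$
(\gamma+1)^{O(1)}(c+d)^{4\gamma+2}/p=o(1).
$$
The same count applies in case 2, because in this range any specified $e=O(\gamma)$ edges are present with probability at most $(2\Delta/p)^e$; see [18].

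We now deduce the lemma. A path in a ball projects to a trail in the contracted graph. A connected multigraph with at most one cycle has at most three trails between two given nodes. Indeed, parity leaves at most two possible edge sets, at most one contains the cycle, and the cycle has two orientations.

Thus a path from $i$ to $j$ in the ball starts with one of at most $d$ local edges or three long edges. This gives $\eta=d+3$. For $d=0$ there are at most two paths, and only one if the ball is a tree. This proves (B2).

Given its sequence of long edges, a path has at most $d+1$ choices per step. So the ball contains at most $3(d+1)^l$ paths of length $l$ from $i$ to a given node. Choose $\delta=\min\{1,\frac14\log(1/\alpha)\}$ and put $\sigma=(d+1)\tau$. Then $b\sigma^2\le\sqrt\alpha$, and
$$
w_{i,0}(u)\le C\sigma^{\operatorname{dist}(i,u)},\qquad w_{i,\gamma}(u)\le C\sigma^\gamma.
$$
By (a), $\Gamma_0^2\le C\log p$ and $\Gamma_\gamma^2\le C\alpha^{\gamma/2}\log p$. With $Q=\Delta J_{\min}^{-1}\log p$,
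$$
\frac{\varepsilon_0\log p}{J_{\min}}\le\frac{C\Delta^{4/3}(\log p)^{3/2}\alpha^{\gamma/12}}{J_{\min}}\le CQ^{3/2-5/3}\longrightarrow0.
$$
This is (B3). ∎

## Appendix D. Proof of Theorem 4

Let $t=\tanh J$. For a signed graph $H$, define
$$
Z(H)=2^{-|V(H)|}\sum_x\prod_{uv\in E(H)}(1+ts_{uv}x_ux_v).
$$
Let $G_p\sim\mathcal G_{\rm ER}(p,c/p)$ and $H_p=G_p-\{1,2\}$. Brackets denote averages over independent samples $X,X'$ from the model on $H_p$. Their overlap is $R=(p-2)^{-1}\sum_uX_uX'_u$. For independent uniform nodes $u_1,\dots,u_l$ with $l\ge1$,
$$
\mathbb E\langle X_{u_1}\cdots X_{u_l}\rangle^2=\mathbb E\langle R^l\rangle\le\mathbb E\langle R^2\rangle,\tag{7}
$$
because odd moments vanish by symmetry.

*Step 1: the overlap does not vanish.* We use the replica-symmetric bound of Franz and Leone [11] and Panchenko and Talagrand [19]. For this model, with constant trial magnetization $y\in[0,1)$, it states that
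$$
\limsup_{p\to\infty}\frac{\mathbb E\log Z(G_p)}p\le
\mathbb E\log\frac{\prod_{l\le N}(1+tys_l)+\prod_{l\le N}(1-tys_l)}2-\frac c4\log(1-t^2y^4).
$$
Here $N$ is Poisson with mean $c$, and the $s_l$ are independent uniform signs. The bound is proved for a Poisson multigraph, which can be coupled to differ from $G_p$ in $O(1)$ edges in expectation.

The right side equals $\frac14ct^2(1-ct^2)y^4+O(y^6)$, which is negative for small $y>0$. Thus
$$
\limsup_{p\to\infty} p^{-1}\mathbb E\log Z(G_p)<0.\tag{8}
$$

Suppose that $\mathbb E\langle R^2\rangle\to0$. The graph $G_p$ is obtained from $H_p$ by adding two nodes and their edges. A copy of $G_{p-1}$ is obtained by adding one node and its edges, and then each missing edge of $H_p$ with a suitable probability $O(p^{-2})$.

In both constructions the number of new edges has bounded second moment. Up to total variation $o(1)$, every new edge meets $H_p$, and the endpoints in $H_p$ are independent and uniform.

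The ratio of the new partition function to $Z(H_p)$ is the average of $\prod_{uv\text{ new}}(1+ts_{uv}X_uX_v)$, with the new spins independent and uniform. Expanding the product and using (7) shows that this ratio tends to one in probability. The absolute value of its logarithm is at most a constant times the number of new edges, so the expected logarithm tends to zero.

Hence $\mathbb E\log Z(G_p)-\mathbb E\log Z(G_{p-1})\to0$, contradicting (8). We restrict from now on to a subsequence along which $\mathbb E\langle R^2\rangle\ge q_0>0$.

*Step 2: two spins nearly coincide.* Suppose $n\le K\log p$. Choose $\epsilon\in(0,1/4)$ with $K\mathcal H(2\epsilon)\le1/2$, where $\mathcal H$ is the binary entropy in nats. Then choose an integer $D\ge3$ with $D^2t^4q_0\ge1/\epsilon$.

With probability bounded away from zero, nodes 1 and 2 are nonadjacent and both have degree $D$. Condition on this event, which is independent of $H_p$. At a cost of $o(1)$ in total variation, we may take their neighbors $u_{al}$ to be independent and uniform. Put
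$$
F_a(x)=\prod_{l=1}^D(1+ts_{al}x_{u_{al}})\quad(a=1,2),\qquad W_\pm=\langle F_1(X)F_2(\pm X)\rangle .
$$
Then $P(X_1\ne X_2)=W_-/(W_++W_-)$. Averaging over the new signs and endpoints gives
$$
\mathbb EW_+^2=\mathbb E\langle(1+t^2R)^{2D}\rangle\ge1+D^2t^4q_0,\qquad
\mathbb EW_+W_-=\mathbb E\langle(1-t^4R^2)^D\rangle\le1.
$$
The first inequality uses the nonnegativity of all moments of $R$.

It follows that $\mathbb E[W_+(W_+-W_-/\epsilon)]\ge1$. Since $W_+^2\le16^D$, the event $W_-<\epsilon W_+$ has probability at least $16^{-D}$. On this event $P(X_1\ne X_2)\le\epsilon$.

Arrange the data in a matrix with one column per node. By Markov's inequality, the following event has probability at least a constant $a_0>0$: node 2 has degree at least three, and columns 1 and 2 differ in at most $2\epsilon n$ places.

*Step 3: two labels are indistinguishable.* At most $e^{n\mathcal H(2\epsilon)}\le\sqrt p$ vectors lie within Hamming distance $2\epsilon n$ of column 1. So at most $\sqrt p$ of the columns $2,\dots,p$ lie in this ball and are unique among those columns. By exchangeability, column 2 is one of them with probability $o(1)$. Also, node 2 lies on a four-cycle with probability $O(1/p)$.

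Thus, with probability at least $a_0-o(1)$, node 2 has degree at least three, lies on no four-cycle, and shares its column with another node $u$. Exchanging the labels 2 and $u$ fixes the data. It does not fix $G_p$, since otherwise these nodes would have two common neighbors.

Let $\mathcal A$ be the event that some permutation of labels fixes the data but not the graph. Given the data, the posterior law of the graph is invariant under all permutations fixing the data. Every graph for which $\mathcal A$ holds therefore has a distinct image, also satisfying $\mathcal A$, with the same posterior probability. Any estimator consequently has
$$
\mathbb P[\widehat G\ne G_p]\ge\tfrac12\mathbb P[\mathcal A]\ge a_0/2-o(1)
$$
along the subsequence. ∎
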